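\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Three-Point Reformulation for\\ Distributionally Robust Reinsurance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the main theorem of Xie, Hu and Mao (2026). The theorem expresses the worst-case robust optimized certainty equivalent (ROCE) of a stop-loss position, for a loss with known mean and variance, through three-point distributions. The original proof invokes Sion's minimax theorem and a general theorem on moment problems. Ours uses only Fubini's theorem and basic facts about convex functions of one variable. The minimax step is a statement about intervals, and the three-point step consists of averaging one pointwise inequality over three independent copies of the loss. The interval argument also proves the finite-dimensional reformulation that the same authors obtain for Wasserstein balls.

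\medskip
\noindent\emph{MSC2020 subject classification}: 91G05, 60E15, 90C47
\end{abstract}

\noindent\rule{\textwidth}{0.5pt}

\section{Introduction}

Stop-loss contracts have been central to reinsurance theory since \citet{B60} and \citet{A63}. An insurer who faces a loss $X\ge0$ and chooses a deductible $d\ge0$ keeps $X\wedge d$ and pays the premium $(1+\theta)\E[(X-d)_+]$, where $\theta\ge0$ is the safety loading. If the distribution $F$ of $X$ is only known to belong to a set $\mathcal P$, the deductible is chosen to minimize
\begin{equation}\label{eq:V}
V(d,\mathcal P):=\sup_{F\in\mathcal P}\rho^F\left(X\wedge d+(1+\theta)\E^F[(X-d)_+]\right),
\end{equation}
where $\rho$ is a risk measure and the superscript means that $X\sim F$. The first task in such a distributionally robust reinsurance problem is to compute \eqref{eq:V}.

For a loss with known mean and variance, \citet{LM22} treat Value-at-Risk and Conditional Value-at-Risk (CVaR), and \citet{XLMZ23} treat expectiles. \citet{XHM26} unify the CVaR and expectile cases through the \emph{robust optimized certainty equivalent} (ROCE). Their Theorem~1 reformulates \eqref{eq:V} in terms of three-point distributions for every ROCE risk measure. Their proof, the only one we know of, exchanges an infimum and a supremum by the theorem of \citet{S58}, and then passes to three atoms by Proposition~6.39 of \citet{SDR21}.

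The difficulty lies in these two cited results. The usual route to the second starts from the theorem of \citet{R57} and \citet{R58}, which is proved by separation and induction on the dimension, and then removes an atom by linear programming; see \citet{S20} and \citet{KSW24}. The recent treatment of \citet{HKW26} combines the same theorem with Bauer's principle and an analysis of faces. The work closest to ours is \citet{D11}, who writes a planar distribution as an explicit mixture of distributions with the same mean and at most three atoms. He shows, for finite supports, that a certain double integral is unchanged as a direction is rotated, and then appeals to weak approximation.

Our contribution is a proof of the theorem that takes about a page with both ingredients proved in full. The mixture behind it is Domansky's, specialized to a parabola and with a different rule for boundary triples. The step that we have not seen in this context is to write the indicator of the admissible triples as a \emph{sum of three functions of two variables}. After averaging, two of the three terms vanish by the moment conditions, and the third gives the result. No separation theorem, extreme point, induction, discretization or topology on distributions is needed. For the minimax step we claim no new idea. We run the level-set method of \citet{J80} and \citet{K88} on the real line, where pairwise intersection suffices; this use of Helly's property goes back to \citet{BKS50}.

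Section~\ref{sec:roce} recalls the ROCE risk measure. Section~\ref{sec:mv} states the main theorem and its two ingredients. Section~\ref{sec:w}, which is not needed for the main theorem, covers the Wasserstein reformulation. The proofs are collected in the Appendix.

\section{Robust Optimized Certainty Equivalent}\label{sec:roce}

Throughout, ``increasing'' means nondecreasing and $\sup\emptyset=-\infty$. For a convex function $\ell:\R\to\R$, let $\partial\ell(\R)$ be the convex hull of the values of its left derivative.

\begin{definition}[\citealp{XHM26}]
Let $\Gamma$ be a family of increasing convex functions $\ell:\R\to\R$, each with $1\in{\rm int}\,\partial\ell(\R)$. The ROCE risk measure generated by $\Gamma$ is
\begin{equation}\label{eq:roce}
\rho(Y)=\sup_{\ell\in\Gamma}\,\inf_{t\in\R}\left\{t+\E[\ell(Y-t)]\right\}.
\end{equation}
\end{definition}

We only apply $\rho$ to bounded random variables. A singleton $\Gamma$ gives the optimized certainty equivalent of \citet{BT86}. The condition on $\ell$ says that it has a supporting line of slope less than $1$ and another of slope greater than $1$. Hence
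\begin{equation}\label{eq:coercive}
t+\ell(-t)\to\infty\quad\text{as }|t|\to\infty.
\end{equation}
For $\ell\in\Gamma$, put
\[
\tilde\ell(x,d,t):=t+\ell(x\wedge d-t)+(1+\theta)(x-d)_+.
\]
If $F$ is a distribution on $\R_+$ with finite mean, shifting $t$ by the premium in \eqref{eq:roce} gives
\begin{equation}\label{eq:shift}
\rho^F\left(X\wedge d+(1+\theta)\E^F[(X-d)_+]\right)=\sup_{\ell\in\Gamma}\,\inf_{t\in\R}\E^F[\tilde\ell(X,d,t)].
\end{equation}

\section{Mean-variance uncertainty set}\label{sec:mv}

Following the model of \citet{Sc58}, for $\mu,\sigma\ge0$ let $S(\mu,\sigma)$ be the set of distributions on $\R_+$ with mean $\mu$ and variance $\sigma^2$. Let $S_3(\mu,\sigma)$ consist of those members that are supported on at most three points.

\subsection{Reformulation}

The main theorem is Theorem~1 of \citet{XHM26}, with the same hypotheses.

\begin{theorem}\label{thm:main}
Let $\rho$ be the ROCE risk measure generated by $\Gamma$. For all $\mu,\sigma,\theta,d\ge0$,
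\[
V(d,S(\mu,\sigma))=\sup_{\ell\in\Gamma}\ \inf_{t\in\R}\ \sup_{F\in S_3(\mu,\sigma)}\E^F[\tilde\ell(X,d,t)].
\]
\end{theorem}

It follows at once from the next two propositions.

\begin{proposition}\label{prop:swap}
If $\mathcal P$ is a convex set of distributions on $\R_+$ with finite means, then
\[
V(d,\mathcal P)=\sup_{\ell\in\Gamma}\ \inf_{t\in\R}\ \sup_{F\in\mathcal P}\E^F[\tilde\ell(X,d,t)].
\]
\end{proposition}

\begin{proposition}\label{prop:three}
Let $F\in S(\mu,\sigma)$, let $h:\R_+\to\R$ be Borel and $F$-integrable, and let $c\in\R$. If $\E^G[h(X)]\le c$ for all $G\in S_3(\mu,\sigma)$, then $\E^F[h(X)]\le c$.
\end{proposition}

\begin{remark}
The proof of Proposition~\ref{prop:three} is algebraic, but it comes from a picture. Standardize the loss and send each value $x$ to the point $(x,x^2-1)$. Three values carry a distribution with mean $0$ and variance $1$ exactly when their triangle contains the origin. The classical test for a point to lie inside a polygon counts the signed crossings of a ray by the edges. The edge from $x$ to $y$ crosses the upward ray from the origin exactly when $1+xy<0$. This is why an indicator of triples splits into three terms, one for each edge.
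\end{remark}

\subsection{Example}

The proof also exhibits the mixture. Suppose that $F$ has been standardized and has more than two support points. Identity \eqref{eq:identity} in the Appendix says that $F$ is the mixture of the standardized distributions on the triples
\[
x<y<z,\qquad 1+xz<0\le\min\{1+xy,\,1+yz\},
\]
with weights proportional to $(y-x)(z-y)(z-x)\,{\rm d}F(x)\,{\rm d}F(y)\,{\rm d}F(z)$. Write $[x_1,p_1;x_2,p_2;\dots]$ for the distribution with mass $p_i$ at $x_i$. For the binomial distribution ${\rm Bin}(4,1/2)\in S(2,1)$, the mixture reads, on the original scale,
\[
\tfrac13\left[1,\tfrac12;\,3,\tfrac12\right]
+\tfrac14\left[0,\tfrac16;\,2,\tfrac12;\,3,\tfrac13\right]
+\tfrac14\left[1,\tfrac13;\,2,\tfrac12;\,4,\tfrac16\right]
+\tfrac16\left[0,\tfrac18;\,2,\tfrac34;\,4,\tfrac18\right].
\]
Each component has mean $2$ and variance $1$, and the same components serve for every $\ell$, $d$ and $t$.

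\section{Wasserstein uncertainty set}\label{sec:w}

Let $F_0$ be the empirical distribution of $\widehat x_1,\dots,\widehat x_N\ge0$, and fix $p\in[1,\infty)$ and $\varepsilon\ge0$. The Wasserstein ball $\mathcal B_\varepsilon(F_0)$ consists of the distributions of those $X\ge0$ that can be coupled with $\widehat X\sim F_0$ so that $\E|X-\widehat X|^p\le\varepsilon^p$. Theorem~2 of \citet{XHM26} computes \eqref{eq:V} for this set by means of Sion's theorem and a duality theorem of \citet{KENS19}. The lemma behind Proposition~\ref{prop:swap} can replace both.

Suppose that $\ell(y)=\max_{j\le K}(a_jy+b_j)$ with $0\le a_1\le\dots\le a_K$, and that the $j$th piece is active on $(r_{j-1},r_j]$, where $-\infty=r_0<\dots<r_K=\infty$. Given $d$ and $t$, choose $k$ with $d-t\in(r_{k-1},r_k]$ and put $c_j=t+a_j(d-t)+b_j$ for $j\le k$. There are two cases.
\begin{itemize}
\item[(i)] If $a_k\le1+\theta$, let $n=k+1$, $c_n=c_k$, $M_j=\{a_j\}$ for $j<n$, and $M_n=\{1+\theta\}$.
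\item[(ii)] If $a_k>1+\theta$, let $n=k$, $M_j=[0,a_j]$ for $j<n$, and $M_n=[1+\theta,a_k]$.
\end{itemize}
For $u,\lambda\ge0$, put $\psi_\lambda(u)=\sup_{y\ge0}(uy-\lambda y^p)$. If $p>1$ and $\lambda>0$, this equals $(q-1)^{q-1}q^{-q}\lambda(u/\lambda)^q$, where $1/p+1/q=1$. Otherwise it is $0$ for $u\le\lambda$ and $\infty$ for $u>\lambda$.

\begin{theorem}\label{thm:w}
If every $\ell\in\Gamma$ has the above form, then $V(d,\mathcal B_\varepsilon(F_0))=\sup_{\ell\in\Gamma}\inf_{t\in\R}g_\ell(d,t)$ for all $d\ge0$, where
\begin{equation}\label{eq:program}
g_\ell(d,t)=\left\{\begin{array}{lll}
\inf&\lambda\varepsilon^p+\frac1N\sum_{i=1}^Ns_i\\[3pt]
{\rm s.t.}&\lambda\ge0,\ \ s_i\in\R,\ \ m_{ij}\in M_j,\ \ z_{ij}\le-m_{ij}&\forall i\le N,\ j\le n,\\[3pt]
&c_j-m_{ij}d-\widehat x_iz_{ij}+\psi_\lambda(|z_{ij}|)\le s_i&\forall i\le N,\ j\le n.
\end{array}\right.
\end{equation}
\end{theorem}

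In case (i) the $m_{ij}$ are constants, and \eqref{eq:program} is the first program of \citet[Theorem~2]{XHM26}. In case (ii), the substitution $v_{ij}=z_{ij}+m_{ij}$ gives their second program. The case $p=\infty$ is discussed in Remark~\ref{rem:infty}.

\appendix
\section*{Appendix}

\subsection*{EC.1 Proof of Section \ref{sec:mv}}

We start with the minimax theorem on a line.

\begin{lemma}\label{lem:line}
Let $\mathcal G$ be a convex family of continuous convex real functions on a closed interval $I\subseteq\R$. If some member has bounded sublevel sets, then
\[
\inf_{t\in I}\,\sup_{g\in\mathcal G}g(t)=\sup_{g\in\mathcal G}\,\inf_{t\in I}g(t).
\]
\end{lemma}

\begin{proof}
Only ``$\le$'' needs proof. Let $c$ be a real number above the right-hand side, so that each set $\{g\le c\}$ is a nonempty closed interval. Suppose that two of them are disjoint, say $\{f\le c\}$ lies strictly to the left of a point $s$ and $\{g\le c\}$ strictly to its right. Then $f(s),g(s)>c$, and the right derivatives satisfy $f'_+(s)>0>g'_+(s)$. Some convex combination of $f$ and $g$ has right derivative $0$ at $s$. It is minimized at $s$, where it exceeds $c$, and this contradicts the choice of $c$.

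So no left endpoint of these intervals exceeds any right endpoint. The supremum $t$ of the left endpoints is finite, because one interval is bounded, and it lies in every interval. Thus $\sup_g g(t)\le c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:swap}]
We may assume $\mathcal P\ne\emptyset$. For fixed $\ell$, the functions $t\mapsto\E^F[\tilde\ell(X,d,t)]$, $F\in\mathcal P$, are finite and convex on $\R$ and form a convex family. Each is at least $t+\ell(-t)$, so it has bounded sublevel sets by \eqref{eq:coercive}. Take the supremum over $F$ in \eqref{eq:shift}, exchange the two suprema, and apply Lemma~\ref{lem:line}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:three}]
The case $\sigma=0$ is trivial. Otherwise, subtract $c$ from $h$ and change variables by $x\mapsto(x-\mu)/\sigma$. Then $c=0$, and the distributions under consideration live on $J=[-\mu/\sigma,\infty)$ and have mean $0$ and variance $1$. Define the antisymmetric functions
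\[
D(x,y)=x(y^2-1)-y(x^2-1)=(y-x)(1+xy),\qquad e(x,y)={\rm sgn}(x-y)\,\one_{\{1+xy<0\}},
\]
and, for $x,y,z\in J$,
\begin{align*}
w(x,y,z)&=e(x,y)+e(y,z)+e(z,x),\\
\Delta(x,y,z)&=h(x)D(y,z)+h(y)D(z,x)+h(z)D(x,y)
=\begin{vmatrix}h(x)&h(y)&h(z)\\x&y&z\\x^2-1&y^2-1&z^2-1\end{vmatrix}.
\end{align*}

\emph{Step 1: $w\Delta\le0$ on $J^3$.} Both factors change sign when two arguments are exchanged, so we may assume $x<y<z$. Then
\[
w=\one_{\{1+xz<0\}}-\one_{\{1+xy<0\}}-\one_{\{1+yz<0\}}.
\]
If $1+xy<0$, then $x<0<y<z$, so $xz<xy$ and $yz>0$, which gives $w=0$. In the same way, $w=0$ if $1+yz<0$. Hence either $w=0$, or $w=1$ and
\[
D(y,z)\ge0,\qquad D(z,x)>0,\qquad D(x,y)\ge0.
\]
In the latter case, let $G$ be the distribution on $x,y,z$ with probabilities proportional to these three numbers. It has mean $0$ and variance $1$, because the determinant vanishes when its first row is replaced by the second or the third. So $\Delta$, a positive multiple of $\E^G[h(X)]$, is at most $0$.

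\emph{Step 2: averaging.} Let $X,Y,Z$ be independent with distribution $F$. The variable $h(X)D(Y,Z)$ is integrable by independence, and $w$ is bounded. By cyclic symmetry and Fubini's theorem,
\begin{align}
\tfrac13\,\E[(w\Delta)(X,Y,Z)]
&=\E\big[\big(e(X,Y)+e(Y,Z)+e(Z,X)\big)\,h(X)D(Y,Z)\big]\notag\\
&=\kappa\,\E[h(X)],\label{eq:identity}
\end{align}
where
\[
\kappa=\E[e(Y,Z)D(Y,Z)]=\E\big[\,|Y-Z|\,(-1-YZ)_+\big]\ge0.
\]
Indeed, the moment conditions give $\E[D(y,Z)]=\E[D(Y,z)]=0$ for all $y,z$. So the term with $e(X,Y)$ vanishes on integrating out $Z$, and the term with $e(Z,X)$ vanishes on integrating out $Y$. If $\kappa>0$, Step~1 and \eqref{eq:identity} give $\E[h(X)]\le0$.

If $\kappa=0$, then by continuity $yz\ge-1$ for all $y,z$ in the support of $F$. The support contains points of both signs, so it is bounded. Its endpoints $a<b$ satisfy
\[
0\le\E[(X-a)(b-X)]=-1-ab\le0.
\]
Thus $F$ is supported on $\{a,b\}$, and the hypothesis applies to $F$ itself.\footnote{The last display is the equality case of the variance bound of \citet{BD00}.}
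\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The set $S(\mu,\sigma)$ is convex, since it is defined by fixing the first two moments, so Proposition~\ref{prop:swap} applies. For fixed $\ell$ and $t$, the function $h=\tilde\ell(\cdot,d,t)$ is continuous and grows linearly. By Proposition~\ref{prop:three}, $\E^F[h(X)]$ has the same supremum over $S(\mu,\sigma)$ as over its subset $S_3(\mu,\sigma)$.
\end{proof}

\subsection*{EC.2 Proof of Section \ref{sec:w}}

\begin{proof}[Proof of Theorem \ref{thm:w}]
The ball is convex, because couplings can be mixed, and its members have finite means. Fix $\ell$ and $t$, and let $h=\tilde\ell(\cdot,d,t)$. This function is increasing and Lipschitz on $\R_+$, with some constant $L$. By Proposition~\ref{prop:swap}, it suffices to show that $W:=\sup_{F\in\mathcal B_\varepsilon(F_0)}\E^F[h(X)]$ equals $g_\ell(d,t)$.

We first derive the well-known dual formula\footnote{See \citet{ZYG22} for a general version, also proved by one-dimensional convexity.}
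\begin{equation}\label{eq:dual}
W=\inf_{\lambda\ge0}\Big\{\lambda\varepsilon^p+\frac1N\sum_{i=1}^N\sup_{y\ge0}\big[h(\widehat x_i+y)-\lambda y^p\big]\Big\}.
\end{equation}
For $\varepsilon>0$, apply Lemma~\ref{lem:line} on $[0,\infty)$ to the affine functions
\[
\lambda\mapsto\E[h(X)]+\lambda\big(\varepsilon^p-\E|X-\widehat X|^p\big),
\]
indexed by the joint distributions with $\widehat X\sim F_0$, $X\ge0$ and $\E[X^p]<\infty$. The member with $X=\widehat X$ has bounded sublevel sets. The supremum of the infima is $W$. For fixed $\lambda$, the supremum is computed separately at each sample point, and moving a point to the left never helps since $h$ is increasing. This gives \eqref{eq:dual}. For $\varepsilon=0$, the $i$th supremum in \eqref{eq:dual} lies between $h(\widehat x_i)$ and $h(\widehat x_i)+\psi_\lambda(L)$, and $\psi_\lambda(L)\to0$ as $\lambda\to\infty$. So \eqref{eq:dual} holds in this case too.

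Next,
\begin{equation}\label{eq:pieces}
h=\max_{j\le n}h_j,\qquad\text{where }\ h_j(x)=c_j+\min_{m\in M_j}m(x-d).
\end{equation}
For $x\le d$ and $j\le k$ we have $h_j(x)=t+a_j(x-t)+b_j$, and the maximum of these values is $h(x)$; in case (i), also $h_{k+1}(x)\le h_k(x)$. For $x\ge d$ we have $h(x)=h_n(x)\ge h_j(x)$, since $c_j\le c_n$ and $\min M_j\le1+\theta$. This proves \eqref{eq:pieces}.

Finally, apply Lemma~\ref{lem:line} on $M_j$ to the convex hull of the functions $m\mapsto c_j+m(\widehat x_i+y-d)-\lambda y^p$, $y\ge0$. Since $y^p$ is convex, each member of the hull lies below one of these functions, so taking the hull changes neither side of the lemma. We obtain
\[
\sup_{y\ge0}\big[h_j(\widehat x_i+y)-\lambda y^p\big]=\inf_{m\in M_j}\big[c_j+m(\widehat x_i-d)+\psi_\lambda(m)\big].
\]
In \eqref{eq:program} it is optimal to take $z_{ij}=-m_{ij}$, because $u\mapsto\widehat x_iu+\psi_\lambda(u)$ is increasing on $\R_+$. Hence, for fixed $\lambda$, the infimum of the feasible values of $s_i$ is the $i$th supremum in \eqref{eq:dual}. Therefore $W=g_\ell(d,t)$.
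\end{proof}

\begin{remark}\label{rem:infty}
The statement in \citet{XHM26} also lists $p=\infty$, where $\varepsilon^p$ needs interpretation. We read the ball as requiring $|X-\widehat X|\le\varepsilon$ almost surely, delete $\lambda\varepsilon^p$ from \eqref{eq:program}, and replace $\psi_\lambda(u)$ by $\varepsilon u$. Theorem~\ref{thm:w} then still holds: by monotonicity and \eqref{eq:pieces}, both $W$ and $g_\ell(d,t)$ equal $\frac1N\sum_{i=1}^Nh(\widehat x_i+\varepsilon)$.
\end{remark}

\end{document}
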